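\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[The limit of the GRABP method]
{How far the limit of the greedy randomized average block projection method can be from the nearest feasible point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The greedy randomized average block projection (GRABP) method of Zhu, Lei and Xie converges linearly to some solution $x^\infty$ of a consistent system $Ax\le b$. We compare $x^\infty$ with the solution $p$ nearest to the initial point $x^0$. Fix the relaxation parameter $w\in(0,2)$, and take the worst case over all systems and partitions with condition number at most $\kappa$ and all block choices allowed by the greedy criterion. We prove that, as $\kappa\to\infty$,
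\[
\sup\frac{\|x^\infty-p\|}{\|x^0-p\|}=1-\frac{\pi^2\gamma/2+o(1)}{\ln\kappa},\qquad
\sup\frac{\|x^\infty-x^0\|}{\|p-x^0\|}=2-\frac{2\pi^2\gamma+o(1)}{\ln\kappa},
\]
where $\gamma=1-\varphi\cot\varphi$ and $\sin^2\varphi=(2-w)/(2\sqrt2)$. Planar examples show that no nonnegative stepsizes and no order of the blocks can raise $\gamma$ above $1$ in the first formula. One block with a constant stepsize and $w\le1$ attains this value. For single-row blocks whose constraints are all violated at $x^0$ by the same distance, the supremum of the first ratio over all condition numbers is exactly $\cos\varphi$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Model and notation}
Let $A\in\mathbb{R}^{m\times n}$ have nonzero rows, let $b\in\mathbb{R}^m$, and suppose that the solution set $S$ of
\begin{equation}\label{system}
Ax\le b
\end{equation}
is nonempty. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $(\cdot)_+$ for the entrywise positive part. The projection onto $S$ is $P_S$, and $d(x)=\|x-P_S(x)\|$.

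The rows are partitioned into $t$ blocks $(A_i,b_i)$. Let $\zeta=\max_i\|A_i\|_2^2/\|A_i\|_F^2$, and let $L$ be the least constant with $d(x)\le L\|(Ax-b)_+\|$ for all $x$; it is finite by Hoffman's theorem \cite{Hof}. We call $\zeta L^2\|A\|_F^2$ the \emph{condition number}, and $\kappa$ always denotes an upper bound for it.

Suppose that a method starts at $x^0\notin S$ and converges to $x^\infty\in S$. With $p=P_S(x^0)$, we study
\[
\cE=\frac{\|x^\infty-p\|}{\|x^0-p\|}\qquad\text{and}\qquad
\cR=\frac{\|x^\infty-x^0\|}{\|p-x^0\|}\le1+\cE .
\]
For $x^0=0$, these are the relative error of $x^\infty$ as an approximation of the least norm solution, and the ratio of its norm to the least norm.

\subsection{The greedy and average block methods}
The relaxation method \cite{Agm,MS} projects onto one violated constraint at a time, and Leventhal and Lewis \cite{LL} analyzed its randomized form. Zhu, Lei and Xie \cite{ZLX} combined it with the greedy criterion of Bai and Wu \cite{BW} and the block averaging of Necoara \cite{Nec}. For the resulting GRABP method, with either a constant or an adaptive stepsize, they proved
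\begin{equation}\label{rate}
\mathbb{E}\,[d(x^k)^2]\le\Big(1-\frac{w(2-w)}{\kappa}\Big)^k d(x^0)^2
\end{equation}
for every probability rule supported on the greedy set \cite[Theorems 3.2 and 3.3]{ZLX}. Recent worst-case examples for related methods \cite{He,YD} concern the speed of convergence.

\subsection{The nearest feasible point}
For linear equations, Kaczmarz-type methods converge to $p$. The concluding section of \cite{ZLX} points out that \eqref{rate} does not say which solution of \eqref{system} is found, whereas Hildreth's method \cite{Hil}, which stores dual variables, finds $p$. It is well known that plain projection methods can miss $p$; see \cite{BBHK} for a comparison. The standard guarantee is
\begin{equation}\label{fejer}
\cE\le1,\qquad \cR\le2,
\end{equation}
and it holds for every Fej\'er monotone sequence with limit in $S$ \cite{BB}. We know of no better bound for GRABP, and of no example showing that GRABP comes close to \eqref{fejer}.

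\subsection{The displacement of the iterates}
To come close to \eqref{fejer}, the iterates must travel around $p$ while losing little of their distance to it. Rotations of this kind underlie the counterexamples to norm convergence of Baillon \cite{Bai} and Hundal \cite{Hun}, and our examples start from that idea. In the other direction, Sakai \cite{Sak} and Kirchheim, Kopeck\'a and M\"uller \cite{KKM} bounded the squared displacement of products of projections onto subspaces by a multiple of the sum of the squared steps. Borodin and Kopeck\'a \cite{BK} studied the convergence in Hilbert space of projections onto nearly remotest convex sets.

Our upper bound compares each iterate with a weighted family of earlier iterates. This device comes from the last-iterate analysis of subgradient methods \cite{SZ,ZG}. Finally, Krauth and M\'ezard \cite{KM} showed that the perceptron with the most violated constraint approaches the maximum margin as its step tends to zero. Theorem \ref{thm:equi} is a counterpart for relaxed projections with a fixed $w$.

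\subsection{Our contribution}
For $a>1$ put
\begin{equation}\label{constants}
\varphi=\arcsin(a^{-1/2}),\qquad \omega=\tan\varphi,\qquad l=\varphi\cot\varphi,\qquad \gamma=\gamma(a)=1-l .
\end{equation}
Thus $\omega l=\varphi$, $a-1=\omega^{-2}$ and $0<\gamma<1$. Unless stated otherwise, $a=2\sqrt2/(2-w)$.

Our main result (Theorems \ref{thm:upper} and \ref{thm:lower}) determines how far \eqref{fejer} can be improved. For fixed $w$ and either stepsize of \cite{ZLX}, as $\kappa\to\infty$,
\begin{equation}\label{main}
\sup\cE=1-\frac{\pi^2\gamma/2+o(1)}{\ln\kappa},\qquad
\sup\cR=2-\frac{2\pi^2\gamma+o(1)}{\ln\kappa}.
\end{equation}
The suprema range over the same class as \eqref{rate}: all systems and partitions with condition number at most $\kappa$, all initial points, and all choices from the greedy set. For the values $w=1$ and $w=1.95$ tested in \cite{ZLX}, we have $\gamma\approx0.139$ and $\gamma\approx0.006$. Without the greedy criterion, the gap $1-\cE$ can be $O(1/\kappa)$ (Remark \ref{rem:cyclic}).

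Tuning the method can change only the constant $\gamma$, and cannot raise it above $1$. Theorem \ref{thm:plane} shows this with planar systems, for any fixed $t$, with high probability over the random partition of \cite{ZLX}, and for every order of the blocks. It covers all nonnegative stepsizes for $\cE$, and all nonnegative stepsizes up to the reflection step for $\cR$. One block with the constant stepsize and $w\le1$ attains the value $1$.

A bound free of $\kappa$ does hold for single-row blocks when all constraints are violated at $x^0$ by the same distance, as in linear separation of unit vectors. In that case $\sup\cE=\cos\varphi$, which is about $0.804$ for $w=1$ (Theorems \ref{thm:equi} and \ref{thm:equisharp}).

\subsection{Organization}
Section 2 recalls the method. Section 3 proves the upper bounds, and Section 4 constructs the matching examples. Section 5 lists what remains open.

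\section{The greedy randomized average block projection method}
Define the scaled residuals
\[
\phi_i(x)=\frac{\|(A_ix-b_i)_+\|}{\sqrt\zeta\,\|A_i\|_F},\qquad
\Phi(x)=\max_i\phi_i(x),\qquad
\bar\phi(x)=\frac{\|(Ax-b)_+\|}{\sqrt\zeta\,\|A\|_F}.
\]
The number $\bar\phi^2$ is a weighted mean of the $\phi_i^2$, and $\|(A_ix-b_i)_+\|\le\|A_i\|_2\,d(x)$. Hence
\begin{equation}\label{range}
d(x)/\sqrt\kappa\le\bar\phi(x)\le\Phi(x)\le d(x).
\end{equation}
In this notation the method of \cite{ZLX} is Algorithm \ref{alg}.

\begin{algorithm}[H]
\caption{(The GRABP method \cite{ZLX})}\label{alg}
For $k=0,1,\dots$, while $x^k\notin S$:
\begin{enumerate}
\item Choose $i$ in the greedy set $\mathcal U_k=\{i:\ 2\phi_i(x^k)^2\ge\Phi(x^k)^2+\bar\phi(x^k)^2\}$.
\item Set $r=(A_ix^k-b_i)_+$ and $x^{k+1}=x^k+\Delta_k$, where $\Delta_k=-\alpha_kA_i^\top r/\|A_i\|_F^2$.
\end{enumerate}
\end{algorithm}

\noindent\textbf{Row partition.} Any partition is allowed. The \emph{random partition} cuts a uniformly random permutation of the rows into $t$ parts whose sizes differ by at most one.

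\noindent\textbf{Block selection.} Any probability distribution on $\mathcal U_k$ is allowed. We therefore call every sequence produced by Algorithm \ref{alg} a \emph{run}. If a run stops, $x^\infty$ is its last point.

\noindent\textbf{Stepsizes.} Let $\bar\alpha_k=\|r\|^2\|A_i\|_F^2/\|A_i^\top r\|^2\ge1/\zeta$; the denominator is nonzero because $S\neq\emptyset$ \cite[Section 2]{ZLX}. For $w\in(0,2)$, the constant stepsize is $\alpha_k=w/\zeta$ and the adaptive stepsize is $\alpha_k=w\bar\alpha_k$. Both satisfy $w/\zeta\le\alpha_k\le w\bar\alpha_k$, and both equal $w$ when $t=m$. We call $2\bar\alpha_k$ the reflection step.

\section{Analysis of the limit}
The greedy criterion enters through the following lemma, which applies to infeasible comparison points as well as feasible ones. Put
\[
c_k=\alpha_k\|r\|^2/\|A_i\|_F^2,\qquad \lambda_k=2c_k-\|\Delta_k\|^2 .
\]

\begin{lemma}\label{lem:step}
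In every run, $\lambda_k\ge(2-w)c_k\ge w(2-w)d(x^k)^2/\kappa$, and
\begin{equation}\label{key}
\|x^{k+1}-y\|^2-\|x^k-y\|^2\le\lambda_k\Big(a\,\frac{\Phi(y)}{\Phi(x^k)}-1\Big)\qquad\text{for all }y\in\mathbb{R}^n .
\end{equation}
The left side equals $-\lambda_k$ if $A_iy=b_i$ for the selected block. The run converges to a point $x^\infty\in S$, and
\begin{equation}\label{tail}
\sum_{j\ge k}\lambda_j\le d(x^k)^2-\|x^\infty-P_S(x^k)\|^2,\qquad \|x^\infty-x^k\|\le2d(x^k).
\end{equation}
\end{lemma}

\begin{proof}
We have $\|\Delta_k\|^2=c_k\alpha_k/\bar\alpha_k\le wc_k$ and $c_k\ge w\phi_i(x^k)^2\ge w\bar\phi(x^k)^2$. With \eqref{range}, this gives the first claim. The left side of \eqref{key} equals
\[
2\ip{\Delta_k}{x^k-y}+\|\Delta_k\|^2=2c_k\frac{\ip{r}{A_iy-b_i}}{\|r\|^2}-\lambda_k\le2c_k\frac{\phi_i(y)}{\phi_i(x^k)}-\lambda_k .
\]
Since $\phi_i(x^k)\ge\Phi(x^k)/\sqrt2$ and $c_k\le\lambda_k/(2-w)$, we obtain \eqref{key}. Now take $y=P_S(x^k)$. Then $d(x^k)$ tends to zero geometrically, and all later iterates lie within $d(x^k)$ of $y$. This gives convergence, and summation gives \eqref{tail}.
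\end{proof}

The constant $\gamma$ comes from a smoothing kernel. Let
\[
\varrho(h)=\frac{\cos\omega h-\cos\varphi}{2\gamma\cos\varphi}\quad\text{for }|h|\le l,\qquad \varrho(h)=0\quad\text{otherwise},
\]
and let $Q=\varrho*\varrho$. The function $\varrho$ is continuous, even and nonincreasing on $[0,\infty)$, and its integral is $1$. Hence $Q$ is even, continuously differentiable and nonincreasing on $[0,\infty)$.

\begin{lemma}\label{lem:kernel}
We have $\int_0^\infty(-Q'(h))(ae^h-1)\,dh=1/(2\gamma)$.
\end{lemma}

\begin{proof}
For $|h|\le l$, direct integration gives
\[
\int_{-l}^le^{|h-s|}\cos\omega s\,ds=2e^l\cos\varphi\cosh h-2\cos^2\varphi\cos\omega h,\qquad
\int_{-l}^le^{|h-s|}ds=2e^l\cosh h-2 .
\]
As $a\cos^2\varphi=a-1$, it follows that $2(a-1)\varrho(h)+a\int e^{|h-s|}\varrho(s)\,ds=1/\gamma$ for $|h|\le l$. Multiplying by $\varrho(h)/2$ and integrating, we get $(a-1)Q(0)+a\int_0^\infty e^hQ(h)\,dh=1/(2\gamma)$. Integration by parts finishes the proof.
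\end{proof}

\begin{theorem}\label{thm:upper}
Fix $w\in(0,2)$ and either stepsize. If the condition number is at most $\kappa$, then every run satisfies
\[
\cE\le1-\frac{\pi^2\gamma/2-o(1)}{\ln\kappa},\qquad \cR\le2-\frac{2\pi^2\gamma-o(1)}{\ln\kappa},
\]
where $o(1)$ depends only on $w$ and $\kappa$ and tends to $0$ as $\kappa\to\infty$. If $t=1$, the stepsize is constant and $w\le1$, then the same bounds hold with $\gamma$ replaced by $1$.
\end{theorem}

\begin{proof}
After translating and scaling, $p=0$ and $\|x^0\|=1$. Since $\cR\le1+\cE$ and $2\pi^2<20$, we may assume that $\cE\ge1-20/\ln\kappa$. Then all iterates have norm $1-o(1)$, and \eqref{tail} gives
\[
\Lambda:=\sum_k\lambda_k\le2(1-\cE)=o(1).
\]
Let $\vartheta$ be the angle between $x^0$ and $x^\infty$. We have $\vartheta\ge\pi/2$ because $P_S(x^0)=0$. Put $T=\frac12\ln\kappa+\ln\ln\kappa$. By \eqref{range} and \eqref{tail}, every iterate with $\Phi\le e^{1-T}$ is within $o(1)$ of $x^\infty$.

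We will construct a curve that starts at $x^0$, stays within $o(1)$ of the set of iterates, ends within $o(1)$ of $x^\infty$, and satisfies
\begin{equation}\label{length}
(\text{length})^2\le(1+o(1))\,\Lambda T/(2\gamma).
\end{equation}
Radial projection onto the unit sphere shows that such a curve has length at least $\vartheta-o(1)$. Therefore
\[
1-\cE\ge\frac\Lambda2\ge\frac{2\gamma\vartheta^2-o(1)}{\ln\kappa},
\]
which gives the bound on $\cE$. Next, $\cR^2=(1+\cE)^2-4\cE\cos^2(\vartheta/2)$. So either $\cR\le2-20/\ln\kappa$ or $\vartheta=\pi-o(1)$, and in both cases the bound on $\cR$ follows.

\emph{The curve in the general case.} For $x^k\notin S$ let $\tau_k=\max_{j\le k}\ln(1/\Phi(x^j))$. These numbers are nonnegative and nondecreasing, and they tend to infinity if the run is infinite. Define
\[
X(\tau)=x^0+\sum_{k:\,\tau_k<\tau}\Delta_k,\qquad Y=\varrho*X .
\]
Thus $X(\tau)$ is the first iterate with $\Phi\le e^{-\tau}$. Our curve is $Y$ on $[-l,T]$. It starts at $x^0$, and $Y(T)$ is an average of iterates with $\Phi\le e^{1-T}$. Since $\Phi(x^k)\ge e^{-\tau_k}$, summing \eqref{key} with $y=X(\tau-l)$ gives $\|X(\tau')-X(\tau-l)\|^2\le ae^2\Lambda$ for $|\tau'-\tau|\le l$. Hence $Y(\tau)$ is within $o(1)$ of the iterate $X(\tau-l)$.

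For $\tau\le T$ we have $Y'(\tau)=\sum_k\varrho(\tau-\tau_k)\Delta_k$, where $k$ runs over the finitely many indices with $\tau_k<T+l$. For $h\ge0$, the difference $x^k-X(\tau_k-h)$ is the sum of the $\Delta_j$ with $j<k$ and $\tau_k-\tau_j\le h$. Therefore
\begin{align*}
\int_{-l}^T\|Y'\|^2d\tau
&\le\sum_k\Big(Q(0)\|\Delta_k\|^2+2\sum_{j<k}Q(\tau_k-\tau_j)\ip{\Delta_k}{\Delta_j}\Big)\\
&=\sum_k\int_0^\infty(-Q'(h))\Big(\|\Delta_k\|^2+2\ip{\Delta_k}{x^k-X(\tau_k-h)}\Big)dh\\
&\le\sum_k\lambda_k\int_0^\infty(-Q'(h))(ae^h-1)\,dh\le\frac{\Lambda}{2\gamma}.
\end{align*}
The last line uses \eqref{key} with $y=X(\tau_k-h)$, and Lemma \ref{lem:kernel}. The Cauchy--Schwarz inequality now gives \eqref{length}.

\emph{The curve for one block.} Here $\Delta_k=-w\nabla f(x^k)$ for the convex function $f=\Phi^2/2$, whose gradient is $1$-Lipschitz. Such a function satisfies
\[
f(x)\ge f(y)+\ip{\nabla f(y)}{x-y}+\tfrac12\|\nabla f(x)-\nabla f(y)\|^2
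\]
for all $x,y$ \cite[Theorem 2.1.5]{Nes}. Write $\Phi_k=\Phi(x^k)$ and $s_k=w\|\nabla f(x^k)\|$. Taking $x=x^k$, $y=x^{k+1}$ and using $w\le1$, we get $s_k^2+s_{k+1}^2\le w(\Phi_k^2-\Phi_{k+1}^2)$. Hence
\[
\lambda_k=2w\Phi_k^2-s_k^2\ge w(\Phi_k^2+\Phi_{k+1}^2)\ge s_k^2,
\qquad
(s_k+s_{k+1})^2\le2\lambda_k\frac{\Phi_k^2-\Phi_{k+1}^2}{\Phi_k^2+\Phi_{k+1}^2}.
\]
The last fraction equals $\tanh\ln(\Phi_k/\Phi_{k+1})$, so it is at most $\min\{1,\ln(\Phi_k/\Phi_{k+1})\}$. Let $N$ be the first index with $\Phi_N\le e^{-T}$. By the Cauchy--Schwarz inequality,
\[
2\sum_{k<N}s_k\le s_0+\sum_{k<N}(s_k+s_{k+1})\le\sqrt\Lambda+\sqrt{2\Lambda(T+1)} .
\]
The polygon through $x^0,\dots,x^N$ has edges of length at most $\sqrt\Lambda$, and it satisfies \eqref{length} with $\gamma$ replaced by $1$.
\end{proof}

Next, suppose that every constraint is violated at $x^0$ and that all the hyperplanes are at the same distance from $x^0$. After translating and scaling,
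\begin{equation}\label{equi}
x^0=0,\qquad S=\{x:\ \ip{u_j}{x}\ge1,\ j=1,\dots,m\},\qquad\|u_j\|=1 .
\end{equation}
In this case $p$ is the maximum margin separator of the vectors $u_j$.

\begin{theorem}\label{thm:equi}
For a system of the form \eqref{equi} with $t=m$, every run satisfies $\cE\le\cos\varphi$.
\end{theorem}

\begin{proof}
Let $U_k=\ip{x^k}{p}/\|p\|^2$. Every $y\in S$ satisfies $\ip{y}{p}\ge\|p\|^2$, and $x^k+\Phi(x^k)p\in S$. Hence $\Phi(x^k)\ge(1-U_k)_+$.

Suppose that step $k$ uses the vector $u$, with residual $\sigma=1-\ip{u}{x^k}$. Then $\Delta_k=w\sigma u$ and $\|p\|^2(U_{k+1}-U_k)\ge w\sigma$, so $U_k$ increases from $0$ to a limit that is at least $1$. The greedy criterion gives $(2-w)\sigma\ge\frac2a(1-U_k)_+$, and the right side is less than $2$. Therefore
\begin{align*}
\|x^{k+1}-p\|^2-\|x^k-p\|^2
&=w\sigma\big(2-(2-w)\sigma\big)-2\|p\|^2(U_{k+1}-U_k)\\
&\le-\tfrac2a\|p\|^2(1-U_k)_+(U_{k+1}-U_k).
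\end{align*}
Since $\sum_k(1-U_k)_+(U_{k+1}-U_k)\ge\int_0^1(1-U)\,dU=\frac12$, we get $\cE^2\le1-1/a=\cos^2\varphi$.
\end{proof}

\section{Worst-case examples}

\subsection{Planar systems and arbitrary stepsizes}
We begin with examples that do not depend on how the blocks and stepsizes are chosen.

\begin{theorem}\label{thm:plane}
Fix $t\ge1$ and $\delta>0$. For every sufficiently large $\kappa$ there are two systems in $\mathbb{R}^2$ with unit rows, and with condition number at most $\kappa$ for every partition, that have the following property. With probability at least $1-\delta$ over the random partition into $t$ blocks, the statements below hold for $x^0=(1,0)$ and every sequence of blocks, greedy or not.
\begin{enumerate}
\item[(a)] On the first system, for all stepsizes $\alpha_k\ge0$ and all $k$,
\[
\|x^k-p\|\ge\Big(1-\frac{\pi^2/2+\delta}{\ln\kappa}\Big)\|x^0-p\| .
\]
\item[(b)] On the second system, for all stepsizes $0\le\alpha_k\le2\bar\alpha_k$ for which the iterates converge to a point of $S$, we have $\cR\ge2-(2\pi^2+\delta)/\ln\kappa$.
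\end{enumerate}
\end{theorem}

\begin{proof}
Let $K$ be a large integer. Put $\vartheta=\pi/2$ for (a) and $\vartheta=\pi-6/K$ for (b). For $0\le j\le K^2$ let $\psi_j=j\vartheta/K^2$ and $W_j=e^{K(\vartheta-\psi_j)}$. Take $\lceil MW_j\rceil$ copies of the row $(\sin\psi_j,-\cos\psi_j)$, where $M$ is a large integer, and let $b=0$.

At a point $x$ with polar angle $\chi$, row $j$ has the value $\|x\|\sin(\psi_j-\chi)$. So $S$ is the sector $\vartheta\le\chi\le\pi$, and $p=0$. The unit bisector of $S$ has inner product at most $-1/K$ with every row, which gives $L\le K/\sqrt M$. As $\zeta\le1$, the condition number is at most $2K^2(K^2+1)e^{K\vartheta}$ for every $M$. We can thus take $K=(1-o(1))\ln\kappa/\vartheta$.

Fix $\delta_1\in(0,1)$, and put $\delta_2=\delta_1/10$ and $\epsilon=(2+\delta_1)/K$. The number of copies of a row in a block is hypergeometric. If $M$ is large, then by Chebyshev's inequality, with probability at least $1-\delta$, every block has between $(1-\delta_2)MW_j/t$ and $(1+\delta_2)MW_j/t$ copies of row $j$, for every $j$. Assume this event.

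Let $0\le\chi<\vartheta$, and consider a block with $n_j$ copies of row $j$. The violated rows are those with $u_j:=\psi_j-\chi>0$. The inward radial component and the counterclockwise tangential component of $-A_i^\top r$ are
\[
U=\|x\|\sum_{u_j>0}n_j\sin^2u_j>0,\qquad V=\|x\|\sum_{u_j>0}n_j\sin u_j\cos u_j .
\]
We claim that $U\le\epsilon V$. With $g(u)=\sin u\,(\epsilon\cos u-\sin u)$, it suffices to prove that
\[
\sum_{u_j>0}e^{-Ku_j}\big(g(u_j)-\delta_2|g(u_j)|\big)\ge0 .
\]
On $(0,\pi)$ the function $g$ changes sign once, from positive to negative. So it is enough to treat the sum in which the progression $u_j$ is continued up to $\pi$. Multiplied by $K\vartheta$, that sum is a Riemann sum in $z=Ku$, and $K^2|g(z/K)|\le z(3+z)$. As $K\to\infty$ it converges, uniformly in $\chi$, to
\[
\int_0^\infty ze^{-z}\big(2+\delta_1-z-\delta_2|2+\delta_1-z|\big)dz\ge\delta_1-5\delta_2>0 .
\]
This proves the claim for large $K$.

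The next iterate lies on a ray whose point with polar angle $\chi'\ge\chi$ has norm
\[
\|x\|\cos\chi_0/\cos(\chi'-\chi-\chi_0),\qquad \tan\chi_0=U/V\le\epsilon .
\]
Along this ray the norm times $e^{\epsilon\chi'}$ is nondecreasing, and the norm is at least $(1-\epsilon^2)\|x\|$. Moreover, a step cannot jump over $S$. In (a) the second coordinate does not decrease. In (b) the norm does not increase, so $\chi'-\chi\le2\chi_0\le6/K$. Hence the angles stay in $[0,\vartheta)$ until an iterate lies in $S$, and for all $k$,
\[
\|x^k\|\ge(1-\epsilon^2)e^{-\epsilon\vartheta}=1-\frac{(2+\delta_1)\vartheta^2+o(1)}{\ln\kappa}.
\]
For small $\delta_1$ this gives (a). It also gives (b), because there $\cR\ge1+\cE\cos(6/K)$.
\end{proof}

\begin{remark}\label{rem:cyclic}
Theorem \ref{thm:upper} fails for arbitrary block orders. Take one copy of each row $(\sin\psi_j,-\cos\psi_j)$ with $\psi_j=j\pi/(2m)$, $1\le j\le m$, and let $b=0$ and $t=m$. The condition number is at most $2m$. Projecting $(1,0)$ onto these half-planes in order gives a feasible point with $\cE=\cos^m(\pi/(2m))\ge1-\pi^2/(8m)$.
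\end{remark}

\subsection{A trigonometric inequality}
To reach the constant $\gamma$, we add small fast rotations to the slow planar one. The next lemma supplies their frequencies and amplitudes.

\begin{lemma}\label{lem:trig}
Let $a_1>a\ge4/3$ be any numbers, and let $\gamma=\gamma(a)$. There is a finite sum $B(h)=\sum_j\beta_j\sin\xi_jh$ with $\beta_j,\xi_j>0$ such that
\[
1+h/\gamma+B(h)\le a_1e^h\qquad\text{for all }h\in\mathbb{R}.
\]
\end{lemma}

\begin{proof}
We use the notation \eqref{constants}. Convexity of the tangent gives $\tan\varphi-\varphi=\int_0^\varphi\tan^2s\,ds\le\frac13\varphi\tan^2\varphi$. Thus
\begin{equation}\label{lgamma}
l\ge3(a-1)\gamma\ge\gamma,\qquad\text{and so}\qquad l\ge1/2 .
\end{equation}
Put $F(h)=ae^h-1-h/\gamma$. We first construct an infinite sine series $E$ with positive coefficients such that $E\le F$. Statements about $E$ are meant almost everywhere.

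\emph{Step 1: the series.} Consider the Sturm--Liouville problem $-y''=\xi^2y$, $y(0)=0$, $y'(l)=y(l)$. Since $l<1$, its eigenvalues are positive. Its eigenfunctions $\sin\xi_jh$ form an orthogonal basis of $L^2(0,l)$, where the $\xi_j$ are the positive roots of $\tan\xi l=\xi$. Here $\xi_0=\omega$, and $j\pi<\xi_jl<(j+\frac12)\pi$ for $j\ge1$. Both $e^h$ and $1+h/\gamma$ satisfy the boundary condition at $l$. For $\xi=\xi_j$, integration by parts therefore gives
\[
\int_0^lF(h)\sin\xi h\,dh=\frac{a\xi}{1+\xi^2}-\frac1\xi,\qquad
\int_0^l\sin^2\xi h\,dh=\frac{l\xi^2-\gamma}{2(1+\xi^2)} .
\]
So the coefficients of $F$ in this basis are
\[
\eta_j=\frac{2\big((a-1)\xi_j^2-1\big)}{\xi_j(l\xi_j^2-\gamma)} .
\]
We have $\eta_0=0$, and $0<\eta_j\le2(a-1)/(l\xi_j)$ for $j\ge1$ by \eqref{lgamma}.

Let $E(h)=\sum_{j\ge1}\eta_j\sin\xi_jh$. Term by term,
\begin{equation}\label{delay}
E(h+l)+E(h-l)=\int_{h-l}^{h+l}E=2\sum_{j\ge1}\eta_j\cos(\xi_jl)\sin\xi_jh .
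\end{equation}
Since $|\cos\xi_jl|\le1/\xi_j$, the last series converges uniformly. Its absolute value is at most $4(a-1)l\pi^{-2}\sum_jj^{-2}\le\frac23(a-1)$. The series for $E$ converges in $L^2(-l,l)$. Applying \eqref{delay} to its partial sums, we see that it converges in $L^2$ on every interval $((2k-1)l,(2k+1)l)$, with norms $O(1+|k|)$. The limit is odd and satisfies \eqref{delay}.

We have $E=F$ on $(0,l)$. For $0<h<l$ one checks that $F(l+h)-F(l-h)=\int_{l-h}^{l+h}F$, and $E$ satisfies the same identity by \eqref{delay} and oddness. By Gronwall's inequality, $E=F$ on $(0,2l)$.

\emph{Step 2: estimates.} The function $F$ is convex and $F'(l)=F(l)$, so
\begin{equation}\label{tangent}
F(h)\ge F(l)(1+h-l).
\end{equation}
If $F(l)>0$, then $F>0$ on $(0,l)$, contrary to $\eta_0=0$. So $F'(l)\le0$, and $F$ decreases on $(0,l)$ from $F(0)=a-1$. If $F(l)<-(a-1)$, then $F(h)<(a-1)(1-2h/l)$ on $(0,l)$ by convexity. This also contradicts $\eta_0=0$, because $\sin\omega h$ is positive and increasing there. Hence $|E|\le a-1$ on $(-l,l)$. Iterating \eqref{delay} at most $(h/l+1)/2$ times and using \eqref{lgamma}, we get
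\begin{equation}\label{Ebound}
|E(h)|\le(a-1)\Big(\frac43+\frac h{3l}\Big)\le(a-1)\frac hl\le\frac h{3\gamma}\qquad(h\ge2l).
\end{equation}
On $(0,l)$, the average of the bounds $F\ge-(a-1)$ and $F\ge a-1-h/\gamma$ is $F\ge-h/(2\gamma)$. For $h\ge l$, \eqref{tangent} gives $F\ge-(a-1)h/l\ge-h/(3\gamma)$. Together with \eqref{Ebound}, this shows that
\begin{equation}\label{FE}
F(h)+E(h)\ge-h/\gamma\qquad(h>0).
\end{equation}

\emph{Step 3: the difference $D=F-E$ is nonnegative.} For $-2l<h<0$ we have $D(h)=F(h)+F(-h)=2a\cosh h-2>0$. For $h\le-2l$, \eqref{Ebound} and \eqref{lgamma} give $D(h)\ge-1+2|h|/(3\gamma)>0$. On $(0,2l)$ we have $D=0$. Finally, direct computation gives $F(h+2l)=F(h)+\int_h^{h+2l}F+2lh/\gamma$. Subtracting \eqref{delay}, we obtain for $h>0$
\[
D(h+2l)=\int_h^{h+2l}D+F(h)+E(h)+\frac{2lh}\gamma\ge\int_h^{h+2l}D,
\]
by \eqref{FE} and $l\ge1/2$. Thus $(-D)_+(s)\le\int_0^s(-D)_+$ for $s>0$, and Gronwall's inequality gives $D\ge0$.

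\emph{Step 4: truncation.} Convolving $E\le F$ with the centered Gaussian density of variance $2\delta$ gives, for all $h$,
\[
1+h/\gamma+\sum_{j\ge1}\eta_je^{-\delta\xi_j^2}\sin\xi_jh\le ae^{\delta}e^h .
\]
Choose $\delta>0$ with $ae^\delta<a_1$. The series converges absolutely, so there is $h_1$ such that the left side is negative for $h\le-h_1$, for every truncation. It remains to truncate so that the tail is at most $(a_1-ae^\delta)e^{-h_1}$.
\end{proof}

\subsection{Systems that attain the constant $\gamma$}
The next example uses single rows, so the two stepsizes coincide. Its iterates follow a spiral by zigzagging between pairs of nearly opposite rows. Zigzagging multiplies the residual of the working pair by $2/(2-w)$, and the greedy criterion tolerates a further factor of $\sqrt2$. The product of these factors is $a$.

\begin{theorem}\label{thm:lower}
Fix $w\in(0,2)$. As $\kappa\to\infty$, there are systems with $t=m$ and condition number at most $\kappa$, and runs on them, with
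\[
\cE\ge1-\frac{\pi^2\gamma/2+o(1)}{\ln\kappa}.
\]
There are also such systems and runs with $\cR\ge2-(2\pi^2\gamma+o(1))/\ln\kappa$. Hence \eqref{main} holds.
\end{theorem}

\begin{proof}
Fix $\vartheta\in(\pi/2,\pi]$ and $4/3\le a_0<a_1<a$, which is possible because $a>\sqrt2$. Let $\gamma_0=\gamma(a_0)$. Take $B(h)=\sum_{j=1}^J\beta_j\sin\xi_jh$ from Lemma \ref{lem:trig}, applied to $a_0$ and $a_1$. Let $T$ be a large integer. All asymptotic notation below refers to $T\to\infty$, with constants depending only on $w$, $\vartheta$, $a_0$ and $a_1$.

\emph{Step 1: the spiral.} Put
\[
h_0=2\gamma_0\Big(3+\sum_j\beta_j\Big),\qquad\Omega=\frac{\vartheta}{T+2h_0},\qquad\epsilon=\gamma_0\Omega^2,\qquad\rho_j=\sqrt{\epsilon\beta_j/\xi_j}.
\]
In $\mathbb{C}^{J+1}=\mathbb{R}^{2J+2}$ define
\[
Y(\tau)=\big(e^{\mathrm i\Omega\tau},\rho_1e^{\mathrm i\xi_1\tau},\dots,\rho_Je^{\mathrm i\xi_J\tau}\big),\qquad
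X(\tau)=e^{-\epsilon\tau}Y(\tau),\qquad G(\tau)=Y(\tau)-\frac{Y'(\tau)}\epsilon .
\]
Then $G$ is a negative multiple of $X'$. We have $\|Y'\|=O(1/T)$ and $\|G\|=O(T)$, and $\|X''\|=O(1)$ for $\tau\ge0$. The inner product $H(h)=\ip{G(\tau+h)}{Y(\tau)}$ does not depend on $\tau$:
\[
H(h)=\cos\Omega h+\sum_j\rho_j^2\cos\xi_jh+\frac{\sin\Omega h}{\gamma_0\Omega}+B(h).
\]
For large $T$, uniformly in $h$,
\begin{equation}\label{H}
\begin{aligned}
H(h)&\le-1&&\text{for }-T-h_0\le h\le-h_0,\\
H(h)&\le a_1e^h+o(1)&&\text{for }h\ge-h_0,\\
H(h)&=1+O(1/T)&&\text{for }|h|\le1/T .
\end{aligned}
\end{equation}
In the first line, $\Omega|h|$ lies in $[\Omega h_0,\pi-\Omega h_0]$, so $\sin\Omega h\le-\Omega h_0/2$. The second line follows from Lemma \ref{lem:trig}, since $\Omega^{-1}\sin\Omega h\le h+o(1)$ there.

\emph{Step 2: the system.} For $0\le i\le I:=T^4$ let $\tau_i=iT^{-3}$ and $\mu_i=T^{-6}e^{-\tau_i}$. Put $q=1-1/T$ and $\nu=w/(2-w)$, so that $a=\sqrt2(1+\nu)$. Choose unit vectors $e_0,\dots,e_I\in\mathbb{R}^{I+1}$ with $\ip{e_i}{e_j}=q^{|i-j|}$. The variable is $x=(z,v,s)\in\mathbb{R}^{2J+2}\times\mathbb{R}^{I+1}\times\mathbb{R}$, and
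\[
x^0=(X(0),\nu\mu_0e_0,0),\qquad b=0 .
\]
For each $i$, \emph{pair $i$} consists of the two rows $(\mu_iG(\tau_i),\pm e_i,0)$. We add $T^5$ copies of each of the two \emph{auxiliary rows} $T^{-1}\mu_Ix^0\pm(0,0,1)$. All rows have norm $1+o(1)$.

The set $S$ is a cone, and the auxiliary rows force $\ip{x^0}{y}\le0$ on $S$. Hence $p=0$. Let $\hat x=(Y(T+h_0),0,0)$. By \eqref{H} and $\ip{x^0}{\hat x}=\cos\vartheta+o(1)$, every row has inner product at most $-c\mu_I/T$ with $\hat x$, for a constant $c>0$. So $\hat x\in S$, and moving any point along $\hat x$ shows that $L=O(T/\mu_I)$. The logarithm of the condition number is therefore at most $2T+O(\ln T)$, and we can take $T=(\frac12-o(1))\ln\kappa$.

\emph{Step 3: the run.} The run has stages $i=0,\dots,I-1$. In stage $i$, write $y=\ip{e_i}{v}$ and always use the row of pair $i$ with the larger residual $r=\mu_i\ip{G(\tau_i)}{z}+|y|$. With $w_i=w/(1+\mu_i^2\|G\|^2)$, the step is
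\[
z\leftarrow z-w_ir\mu_iG(\tau_i),\qquad v\leftarrow v-w_ir\operatorname{sgn}(y)\,e_i .
\]
So $z$ moves in the direction of $X'(\tau_i)$. End the stage after the least odd number of steps that moves $z$ by at least $T^{-3}\|X'(\tau_i)\|$. We claim that, throughout stage $i$,
\begin{equation}\label{invariant}
z=X(\tau_i)+O(T^{-2}),\qquad|y|=(\nu+O(1/T))\mu_i,\qquad r=(1+\nu+O(1/T))\mu_i,
\end{equation}
and that each step reverses the sign of $y$.

Assume inductively that every residual used so far, in each stage $j$, lies in $[\mu_j,(2+\nu)\mu_j]$. Then each step has moved $z$ by $O(T^{-11})$. A completed stage $j$ has therefore moved $z$ by $X(\tau_{j+1})-X(\tau_j)+O(T^{-6})$. Summing over at most $T^4$ stages gives the first relation in \eqref{invariant}. It follows that $\ip{G(\tau_i)}{z}=1+O(1/T)$.

A step replaces $y$ by $-\operatorname{sgn}(y)(w_ir-|y|)$, and
\[
\frac{w_ir-|y|}{\mu_i}-\nu=(w-1)\Big(\frac{|y|}{\mu_i}-\nu\Big)+O(1/T).
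\]
In stage $i$, the vector $v$ lies in the span of $e_0,\dots,e_i$, so
\begin{equation}\label{future}
\ip{e_j}{v}=q^{j-i}y\qquad(j\ge i).
\end{equation}
Passing to the next stage thus keeps the sign of $y$ and multiplies $|y|/\mu_i$ by $1+O(1/T)$. Initially this ratio equals $\nu$. Since $|w-1|<1$ and each stage has at least one step, the ratio stays within $O(1/T)$ of $\nu$, and the sign reverses at every step. This gives \eqref{invariant} and, for large $T$, closes the induction. Every stage is finite because $r\ge\mu_i$.

\emph{Step 4: the chosen rows are in the greedy set.} Let $y_j$ be the value of $\ip{e_j}{v}$ at the end of stage $j$. The vector $e_j-qe_{j+1}$ is orthogonal to every $e_k$ with $k>j$. Hence $\ip{e_j-qe_{j+1}}{v}=(1-q^2)y_j$ from that time on. In stage $i$ we get
\[
\ip{e_j}{v}=q^{i-j}y+(1-q^2)\sum_{k=j}^{i-1}q^{k-j}y_k\qquad(j<i).
\]
The stages have odd lengths, so $y_k=(-1)^{k+1}(\nu+O(1/T))\mu_k$. The numbers $q^{k-j}\mu_k$ decrease, so their alternating sum is at most $\mu_j$ in absolute value. Their plain sum is at most $T\mu_j$. Hence the last term above is $O(\mu_j/T)$.

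Together with \eqref{invariant} and \eqref{future}, this shows that both rows of any pair $j$ have value at most
\[
\mu_ie^{-h}\big(e^{-\epsilon\tau_i}H(h)+O(1/T)\big)+q^{|j-i|}|y|,\qquad h=\tau_j-\tau_i .
\]
If $|h|\le1/T$, this is at most $(1+\nu+o(1))\mu_i$ by \eqref{H}. If $|h|>1/T$, then $q^{|j-i|}\le e^{-T}$, and it is at most $(a_1+o(1))\mu_i$ by the first two lines of \eqref{H}.

The auxiliary rows have residual $O(\mu_i/T)$, because $s$ remains $0$ and $\|x^k\|\le\|x^0\|$. They make up all but a fraction $O(1/T)$ of the rows, so $\bar\phi=o(\mu_i)$. Therefore
\[
\Phi^2+\bar\phi^2\le\big(\max\{a_1,1+\nu\}^2+o(1)\big)\mu_i^2 .
\]
By \eqref{invariant}, twice the squared scaled residual of the chosen row is $(a^2+o(1))\mu_i^2$. As $a>\max\{a_1,1+\nu\}$, the chosen row is in the greedy set for large $T$.

\emph{Step 5: the limit.} Let $x^N$ be the iterate after the last stage, and continue the run in any allowed way. Stage $i$ changes $v$ by $O(\mu_i)$ in total, so $x^N=(X(T),0,0)+O(T^{-2})$. Thus $d(x^N)\le\|x^N-\hat x\|=O(1/T)$. Since $b=0$, Lemma \ref{lem:step} gives
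\[
\|x^N\|^2-\|x^\infty\|^2=\sum_{k\ge N}\lambda_k=O(T^{-2}),\qquad\|x^\infty-x^N\|=O(1/T).
\]
Also $\|x^0\|=1+O(T^{-2})$. Consequently
\[
\cE=e^{-\epsilon T}+O(T^{-2})=1-\frac{2\gamma_0\vartheta^2+o(1)}{\ln\kappa},
\]
and the angle between $x^0$ and $x^\infty$ is $\vartheta+O(1/T)$. For $\vartheta=\pi$ this gives $\cR=1+\cE-O(T^{-2})$. Finally, let $a_0\uparrow a$, so that $\gamma_0\to\gamma$. For the bound on $\cE$, also let $\vartheta\downarrow\pi/2$.
\end{proof}

\subsection{Equidistant hyperplanes}
It remains to match Theorem \ref{thm:equi}.

\begin{theorem}\label{thm:equisharp}
Fix $w\in(0,2)$. The supremum of $\cE$ over all runs on systems of the form \eqref{equi} with $t=m$ equals $\cos\varphi$.
\end{theorem}

\begin{proof}
Fix $c\in(1/\sqrt2,1)$, let $\delta>0$ be small, and put $\delta'=\sqrt{1-\delta^2}$. Let $e,f,f_0,f_1,\dots$ be orthonormal; only finitely many of them will be used. The vectors in \eqref{equi} are $\delta e\pm\delta'f$, many copies of $e$, and one vector $u_k=\delta e+\delta'e_k$ for each step $k$ constructed below. Each $e_k$ is a unit nonnegative combination of $f_0,\dots,f_k$. The first two constraints force $\ip{e}{x}\ge1/\delta$, so $p=e/\delta$.

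Step $k$ uses $u_k$, whose residual we call $\sigma_k$. Then $x^k=U_kp+v^k$, where $U_0=0$, $v^0=0$ and
\[
\sigma_k=1-U_k-\delta'\ip{e_k}{v^k},\qquad U_{k+1}=U_k+w\delta^2\sigma_k,\qquad v^{k+1}=v^k+w\delta'\sigma_ke_k .
\]
Since $\ip{e_j}{v^k}\ge0$ for all $j$ and $k$, we have $\Phi(x^k)=1-U_k$, and $\|v^k\|$ is nondecreasing.

While $U_k<\sqrt\delta$, take $e_k=f_k$. Then $\sigma_k=\Phi(x^k)$, so the row is in the greedy set. At the end of this phase, $\|v^k\|^2\ge w\delta'^2(1-\sqrt\delta)\delta^{-3/2}$, which exceeds $4$ for small $\delta$.

While $\sqrt\delta\le U_k<1-\sqrt\delta$, we can therefore choose $e_k$ as a unit nonnegative combination of $v^k$ and $f_k$ such that $\sigma_k=c(1-U_k)$. This phase ends at a finite index $N$. The copies of $e$ are satisfied during it. With enough copies we have $\bar\phi^2\le(2c^2-1)\Phi^2$, so $u_k$ is again in the greedy set.

Every $u_k$ satisfies $\ip{u_k}{p}=1$. By Lemma \ref{lem:step}, as $\delta\to0$,
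\[
\frac{\|x^N-p\|^2}{\|p\|^2}=1-(2-w)\sum_{k<N}\sigma_k(U_{k+1}-U_k)\longrightarrow1-\frac{(2-w)c}2 .
\]
Moreover $x^N+(1-U_N)p\in S$, so every continuation has $\|x^\infty-x^N\|\le2\sqrt\delta\,\|p\|$ by \eqref{tail}. Letting $\delta\to0$ and then $c\downarrow1/\sqrt2$ gives $\cE^2\to1-1/a=\cos^2\varphi$.
\end{proof}

\section{Conclusions}
We determined the worst-case distance between the GRABP limit and the nearest feasible point, including the constant in the term of order $1/\ln\kappa$. The greedy criterion improves the Fej\'er bounds by this amount and no more. On the planar examples, no nonnegative stepsizes and no block order bring the iterates substantially closer to the nearest point than they started. A method that is to approximate that point on all systems therefore needs another ingredient, such as Hildreth's dual corrections.

Three questions are not settled here. First, Theorem \ref{thm:lower} uses single rows, a dimension that grows like a power of $\ln\kappa$, and one particular sequence of greedy choices. For a fixed probability rule or a fixed dimension $n\ge2$, our results only place the constant between $\gamma$ and $1$. Second, we have not determined the worst case of $\cR$ for systems of the form \eqref{equi}. Third, our bounds are for the worst case, and the typical error on the random systems tested in \cite{ZLX} may be smaller.

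\end{document}
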